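# Implicit Regularization of AdaDelta with Random Stability Terms: Wide Two-Layer Networks Learn Interactions of Minimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous-time AdaDelta flow with independent log-normal numerical stability terms. The networks are two-layer ReLU or Leaky ReLU, the loss is exponential or logistic, the decaying averages start at zero, and the initial weights are Gaussian at or polynomially below the mean-field scale. The *order* of a network is the largest number of inputs that one hidden neuron reads. For every fixed dataset and every positive variance of the stability terms, we prove the following with probability tending to 1 as the width grows. The training loss descends a staircase whose $k$th step is its global infimum over all networks of order at most $k$. If some two-layer network separates the data, then so does the flow. From an explicit time onwards, including in the limit, its predictor then equals, up to a vanishing relative error, a network of the *smallest order that separates the data*. The limiting skewed margin is globally optimal up to a factor polylogarithmic in the width. As a consequence, at sufficient width the flow learns order-one classifiers in $d$ dimensions from $\widetilde O(d)$ examples, whereas orthogonally equivariant learners, such as the flow with isotropic stability terms, need $\Omega(d^2)$. Our guarantees are asymptotic in the width and give no practical bound on it.

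## 1 Introduction

An overparameterized network can fit its training data in many ways, and the theory of *implicit regularization* asks which of them a training algorithm selects. For classification, the standard answer is margin maximization (Soudry, Hoffer, Nacson, Gunasekar, and Srebro, 2018). Once gradient flow on a homogeneous definable network has made the loss small enough, it converges in direction to a Karush-Kuhn-Tucker (KKT) point of the Euclidean margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Wang, Meng, Chen, and Liu (2021) extended this to several adaptive algorithms.

Such theorems assume that the data get fitted. Their conclusion is also only a first-order condition on the parameters, which says little about the learned function and need not imply even local optimality (Vardi, Shamir, and Srebro, 2022).

Englert, Lazić, and Semler (2024) proved a theorem of this kind for AdaDelta (Zeiler, 2012). They found that the norm in the margin problem is skewed when the numerical stability terms differ across the parameters. They also experimented with a variant, AdaDeltaN, in which these terms are independent and log-normal. It usually reached smaller Euclidean margins than standard AdaDelta, with similar test accuracy. Since the randomness is independent of the data and treats all parameters alike, one might expect it to average out in a wide network. This leads us to ask:

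*Which functions does AdaDelta prefer when its stability terms are random?*

**Our contributions.** We answer this question for the AdaDeltaN flow on two-layer networks with small Gaussian initialization, in the limit of large width. The randomness does not average out. Training is driven by rare neurons that are unusually fast on a few inputs, and the regularizer that emerges is the number of inputs that one neuron may combine. For an arbitrary fixed dataset:

- we determine the limiting loss curve, which visits in turn the global infima over networks of order $0,1,2,\dots$;
- we prove that the flow fits the data whenever some two-layer network does, and that it then stays forever at the smallest order that suffices, up to a vanishing relative error;
- we prove that its limit direction maximizes the skewed margin globally up to a polylogarithmic factor, which the KKT conditions do not imply.

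We then deduce a generalization bound with no margin assumption, and a quadratic separation in sample complexity from isotropic AdaDelta.

The main tool is Lemma 7. It says that the weights which the loss assigns to the examples cannot move unless the loss decreases, apart from a term due to the initialization. Its constants depend on neither the width nor the learning rates.

**Further related work.** Recent analyses of discrete time (Schechtman and Schreuder, 2025) and of Adam and Muon (Gronich and Vardi, 2026) also conclude first-order stationarity. Chizat and Bach (2020) obtained global margin maximization for infinitely wide two-layer networks with smooth homogeneous units, assuming that the direction and the example weights converge. We make no convergence assumption. For plain gradient flow with small initialization, even fitting the data can fail at arbitrarily large width, as Boursier and Flammarion (2025) showed for regression.

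Staircase dynamics have been established for diagonal linear networks (Pesme and Flammarion, 2023) and for ReLU networks on orthogonal data (Boursier, Pillaud-Vivien, and Flammarion, 2022; Town, Boursier, Lewis, Englert, and Lazić, 2026). The closest conclusion to ours is the bias towards interpolators of minimal degree, which Abbe, Bengio, Lotfi, and Rizk (2023) proved for random features and diagonal linear networks. Our theorem concerns a nonlinear network with both layers trained, on arbitrary data.

Random learning rates were proposed by Blier, Wolinski, and Ollivier (2019) as a substitute for tuning. The view of width as a supply of lucky neurons was developed for sparse initializations by Edelman, Goel, Kakade, Malach, and Zhang (2023). We credit the sources of individual techniques where we use them.

## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. Products, quotients, and powers of vectors are component-wise. An *arc* is a locally absolutely continuous function of time. *With high probability* (w.h.p.) means with probability tending to 1 as the width $m$ tends to infinity. Constants may depend on the dataset and on the other fixed quantities, but not on $m$, the random draws, the trajectory, or the time.

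**Predictor and loss functions.** Fix a dataset $(x_i,y_i)\in[-1,1]^d\times\{\pm1\}$ for $i\in[n]$, and an activation $\sigma(z)=\max\{z,\alpha z\}$ with $0\le\alpha<1$. The network with parameters $w=(a_j,u_j)_{j\in[m]}$, where $a_j\in\mathbb R$ and $u_j\in\mathbb R^d$, computes
$$\Phi(w,x)=\sum_{j=1}^m a_j\,\sigma(\langle u_j,x\rangle).$$
Biases can be modelled by a constant coordinate, which then counts as one of the inputs.

Let $q_i=y_i\Phi(w,x_i)$ and $\mathcal L(w)=\sum_i\ell(q_i)$, where $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. The *margin* of $w$ is $\min_i q_i$. The *example weights* are $\lambda_i=-\ell'(q_i)>0$. For both losses,
$$\mathcal L/(1+\mathcal L)\le\|\lambda\|_1\le\mathcal L. \tag{1}$$

**Interaction order.** A vector is $k$-sparse if it has at most $k$ nonzero components. Let $\mathcal F_k$ be the linear span of the functions $\sigma(\langle u,\cdot\rangle)$ with $k$-sparse $u$. Thus $\mathcal F_0=\{0\}$, the members of $\mathcal F_1$ are additive models, and $\mathcal F_d$ contains all two-layer networks. Put
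$$\mathcal L_k^*=\inf_{f\in\mathcal F_k}\sum_i\ell(y_if(x_i)).$$
The dataset is *separable* if some $f\in\mathcal F_d$ has $y_if(x_i)>0$ for all $i$. Its *order* $\kappa$ is then the least $k$ for which $\mathcal F_k$ contains such an $f$. Note that $\mathcal L^*_\kappa=0$.

**AdaDelta flow trajectories.** Following Englert et al. (2024, Process 2), a *trajectory* consists of arcs $g,h,w$ on $[0,\infty)$ such that, for almost all $t$ and some Clarke subgradient $\widetilde\partial\mathcal L$ of the loss at $w(t)$,
$$g'=(\mathbf 1-\rho)\big((\widetilde\partial\mathcal L)^2-g\big),\qquad h'=(\mathbf 1-\rho)\big((w')^2-h\big),\qquad w'=-\sqrt{\frac{\varepsilon+h}{\delta+g}}\;\widetilde\partial\mathcal L .$$
The decay coefficients $\rho(t)$ have components in $[0,1]$. The stability terms $\delta$ and $\varepsilon$ are positive vectors.

**Assumption 1.** *The components of $\log\delta$ and $\log\varepsilon$ are independent and identically distributed Gaussians with a fixed positive variance.*

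This is the distribution used by AdaDeltaN. The components of the *skewing vector* $\chi=(\varepsilon/\delta)^{1/4}$ then have independent $N(0,s^2)$ logarithms, for a fixed $s>0$.

**Assumption 2.** *(i) $g(0)=h(0)=\mathbf 0$. (ii) For a fixed $\nu\ge1$, the components of $w(0)$ are $N(0,m^{-\nu})$, independent of each other and of $\delta,\varepsilon$.*

Part (i) is the standard initialization of AdaDelta. In part (ii), $\nu=1$ is the mean-field scale.

Let $\beta^2=(\mathbf 1+h/\varepsilon)/(\mathbf 1+g/\delta)$. Englert et al. (2024, Lemmas 5 and 6) show that $g\ge\mathbf 0$ and
$$(\mathbf 1-\beta^2)'=-\frac{\mathbf 1-\rho}{\mathbf 1+g/\delta}(\mathbf 1-\beta^2).$$
Assumption 2.(i) therefore gives $\beta\equiv\mathbf 1$, so $w'=-\chi^2\,\widetilde\partial\mathcal L$ whatever $\rho$ is. Our results are thus equally about gradient flow with independent log-normal learning rates. The *skewed parameters* $v=w/\chi$ follow a plain gradient flow, to which the following known facts apply. We abbreviate $\mathcal L(w(t))$ to $\mathcal L(t)$.

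**Proposition 1.** *(i)* (Davis, Drusvyatskiy, Kakade, and Lee, 2020, Theorem 5.8) *For almost all $t$ we have $\mathcal L'(t)=-\|v'(t)\|^2$.*

*(ii)* (Lyu and Li, 2020; Ji and Telgarsky, 2020; Englert et al., 2024, Theorem 2) *If $\mathcal L(t_0)<\ell(0)$ for some $t_0$, then $\mathcal L(t)\to0$, and $w(t)$ converges in direction to a KKT point $w^*$, of margin 1, of the problem*
$$\text{minimize: }\tfrac12\|w/\chi\|^2\qquad\text{subject to: }y_i\Phi(w,x_i)\ge1\text{ for all }i\in[n]. \tag{2}$$

By part (i) and the Cauchy-Schwarz inequality,
$$\Delta(t):=\|v(t)-v(0)\|\quad\text{satisfies}\quad\Delta(t)^2\le t\,\mathcal L(0). \tag{3}$$

**Gains and pruning.** Let $\chi_{j0}\in\mathbb R$ and $\chi_j\in\mathbb R^d$ be the parts of $\chi$ that belong to $a_j$ and $u_j$. Write $v_j=(b_j,z_j)=(a_j/\chi_{j0},\,u_j/\chi_j)$. The *gains* of neuron $j$ are the components of $\gamma_j=\chi_{j0}\chi_j$, and its output is $b_j\sigma(\langle\gamma_jz_j,x\rangle)$.

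By Clarke's sum and chain rules, for almost all $t$ there are slopes $\varsigma_{ij}\in\partial\sigma(\langle u_j,x_i\rangle)$ such that
$$b_j'=\langle\gamma_jr_j,z_j\rangle,\qquad z_j'=b_j\,\gamma_jr_j,\qquad\text{where }r_j=\sum_i\lambda_iy_i\varsigma_{ij}x_i. \tag{4}$$
In particular, $\|z_j\|^2-b_j^2$ is constant (cf. Du, Hu, and Lee, 2018), and $\|r_j\|\le\sqrt d\,\mathcal L(0)$.

Let $w^{[k]}$ be obtained from $w$ by keeping, in each $u_j$, the $k$ components with the largest gains and setting the others to zero. For $k\ge d$ nothing is removed. Then $\Phi(w^{[k]},\cdot)\in\mathcal F_k$, and we define
$$\operatorname{err}_k(w)=\max_{x\in[-1,1]^d}\big|\Phi(w,x)-\Phi(w^{[k]},x)\big|.$$

**Activation patterns.** Put $\varphi(u)=(y_i\sigma(\langle u,x_i\rangle))_{i\in[n]}$. The *pattern* of $u$ is the vector of signs of the numbers $\langle u,x_i\rangle$, so there are at most $3^n$ patterns. A pattern determines:

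- the subspace $U\subseteq\mathbb R^d$ orthogonal to all $x_i$ whose sign is zero;
- the linear map $M\colon U\to\mathbb R^n$ given by $(Mu)_i=y_i\varsigma_i\langle u,x_i\rangle$, where $\varsigma_i$ is 1 for a positive sign, $\alpha$ for a negative sign, and immaterial for a zero sign.

A real arc has zero derivative at almost all of its zeros. Hence, for almost all $t$, the pair $(U_j,M_j)$ determined by the pattern of $u_j(t)$ satisfies
$$u_j,u_j'\in U_j,\qquad\varphi(u_j)=M_ju_j,\qquad\varphi(u_j)'=M_ju_j',\qquad\langle\lambda,M_ju\rangle=\langle r_j,u\rangle\ \text{ for all }u\in U_j. \tag{5}$$

**Divergences of example weights.** When the loss is at most $2n$, the vector $\lambda$ lies in the box $\Lambda=[0,\bar\lambda]^n$, where $\bar\lambda=2n$ for the exponential loss and $\bar\lambda=1-e^{-2n}$ for the logistic loss. For $\mu\in\Lambda$, let $\ell^\circ(\mu)=\sum_i\inf_z(\ell(z)+\mu_iz)$ and
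$$D_\mu(\lambda)=\sum_i\ell(q_i)+\langle\mu,q\rangle-\ell^\circ(\mu). \tag{6}$$
This is the divergence familiar from boosting (Collins, Schapire, and Singer, 2002). For the exponential loss it equals $\sum_i(\mu_i\log(\mu_i/\lambda_i)-\mu_i+\lambda_i)$. For the logistic loss it is the sum of the binary relative entropies of $\mu_i$ with respect to $\lambda_i$. In both cases it extends to a continuous function $\Lambda\to[0,\infty]$ that vanishes only at $\mu$.

## 3 Main result

The natural clock for the flow is
$$T_\tau=\exp\Big(-s\sqrt{2(1+1/\tau)\log m}\Big)\qquad\text{for }\tau>0.$$
We shall see that $1/T_k$ is roughly the largest gain that any neuron has on $k$ inputs simultaneously. For fixed $\tau<\tau'$, the ratio $T_{\tau'}/T_\tau=e^{\Theta(\sqrt{\log m})}$ exceeds every power of $\log m$. The theorem says that the flow solves the whole order-$k$ problem within this gap, before order $k+1$ becomes available.

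**Theorem 2.** *Fix any dataset, and suppose Assumptions 1 and 2 hold.*

*(i) Let $\tau>0$ be a non-integer, $k=\lfloor\tau\rfloor$, and $\xi>0$. Then w.h.p. every trajectory satisfies*
$$|\mathcal L(T_\tau)-\mathcal L_k^*|\le\xi\qquad\text{and}\qquad\operatorname{err}_k(w(T_\tau))\le\xi .$$

*If the dataset is separable and has order $\kappa$, then there are constants $C,c>0$ such that w.h.p. every trajectory also has the following two properties.*

*(ii) For all $t\ge(\log m)^C\,T_\kappa$, we have $\mathcal L(t)<\ell(0)$ and*
$$\operatorname{err}_\kappa(w(t))\le e^{-c\sqrt{\log m}}\,\min_iq_i(t).$$

*(iii) The parameters converge in direction to a KKT point $w^*$ of problem (2), with $\operatorname{err}_\kappa(w^*)\le e^{-c\sqrt{\log m}}$ and*
$$\|w^*/\chi\|^2\le(\log m)^C\,\|w/\chi\|^2\qquad\text{for every feasible }w.$$

**Remark 3.** Part (iii) does not follow from the KKT conditions. Take $d\ge2$ and the single example $(\mathbf 1,1)$, so that $\kappa=1$. For any $j$, set all other neurons to zero and choose $z_j$ positively proportional to $\gamma_j$, with $b_j=\|z_j\|=\|\gamma_j\|^{-1/2}$. This is a KKT point. W.h.p. some neuron has all its gains in $[1,2]$, and its KKT point has $\operatorname{err}_1\ge1/5$ and $\|v\|^2\ge1/\sqrt d$. The proof below shows that the flow attains $\|v\|^2\le e^{-\Omega(\sqrt{\log m})}$ at margin 1.

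The difficulty in proving Theorem 2 is that the fastest neurons may align in useless directions or die. We do not track them. Instead we use neurons that are slower by a power of $\log m$, and so are still near their initial state. If the loss stalls above $\mathcal L_k^*$, then the example weights stall too (Lemma 7). One of the slower neurons is then well correlated with them (Lemmas 6 and 8), and it grows faster than eq. (3) allows (Lemma 9).

We begin with three properties of typical draws. Let
$$E=\sum_j(1+\|\gamma_j\|_\infty)^2\,\|v_j(0)\|^2 .$$

**Lemma 4.** *There is a constant $E_0$ such that the following hold w.h.p.*

*(i) For all $j\in[m]$ and $k\in[d]$, the $k$th largest gain of neuron $j$ is at most $1/T_k$.*

*(ii) $E\le E_0$.*

*(iii) $|\Phi(w(0)^{[k]},x)|=O(m^{-1/(4d)})$ for all $k\ge0$ and $x\in[-1,1]^d$. In particular, $\mathcal L(0)=\mathcal L_0^*+o(1)\le2n$.*

*Proof.* Let $X_{jl}=(\log\chi_{jl})/s$ for $0\le l\le d$. These are independent standard Gaussians. If $\gamma_{jl}>1/T_k$ for all $l$ in a set $S$ of size $k$, then
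$$X_{j0}+\frac1k\sum_{l\in S}X_{jl}>\sqrt{2(1+1/k)\log m}.$$
The left side is $N(0,1+1/k)$, so this event has probability $o(1/m)$. A union bound over $j$ and $S$ gives (i).

The quantity $E$ is $m^{-\nu}$ times a sum of $m$ independent copies of a fixed integrable variable, so (ii) follows from the law of large numbers.

For fixed $x$ and $k$, the variable $\Phi(w(0)^{[k]},x)$ is centered and has variance at most $d/m$. Take a grid in $[-1,1]^d$ of mesh $m^{-1/(4d)}$, which has $O(m^{1/4})$ points. By Chebyshev's inequality, w.h.p. the absolute value is at most $m^{-1/4}$ at all grid points, for all $k\le d$. As a function of $x$, it has Lipschitz constant at most $\sum_j|a_j(0)|\,\|u_j(0)\|\le E$. This gives (iii). □

From now on we work on the event of Lemma 4. The next lemma shows that interactions of order above $k$ are negligible until the squared displacement is comparable to $T_{k+1}$.

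**Lemma 5.** *For all $w$ and $k\ge0$, with $v=w/\chi$ and $\Delta=\|v-v(0)\|$,*
$$\operatorname{err}_k(w)\le\sqrt d\,\|v\|^2/T_{k+1}, \tag{7}$$
$$\operatorname{err}_k(w)=O\big(m^{-1/(4d)}+\Delta+\Delta^2/T_{k+1}\big). \tag{8}$$

*Proof.* Fix $x$, and let $P_j(u)=\sigma(\langle u,x\rangle)-\sigma(\langle u^{[k]},x\rangle)$, where $u$ is pruned as in neuron $j$. Then $|P_j(u)|\le\|u-u^{[k]}\|_1$, and $P_j$ is 2-Lipschitz for $\|\cdot\|_1$. All pruned components have gain at most $1/T_{k+1}$, so
$$|a_jP_j(u_j)|\le|b_j|\,\|z_j\|_1/T_{k+1}.$$
Summing over $j$ gives eq. (7).

Now write $w=w(0)+\widetilde w$. Then
$$\begin{aligned}\sum_ja_jP_j(u_j)={}&\sum_ja_j(0)P_j(u_j(0))+\sum_j\widetilde a_jP_j(\widetilde u_j)\\&+\sum_ja_j(0)\big(P_j(u_j)-P_j(u_j(0))\big)+\sum_j\widetilde a_j\big(P_j(u_j)-P_j(\widetilde u_j)\big).\end{aligned}$$
Lemma 4.(iii) bounds the first sum, and eq. (7) applied to $\widetilde w$ bounds the second. Each of the last two is at most
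$$2\sqrt d\sum_j\|\gamma_j\|_\infty\|v_j(0)\|\,\|v_j-v_j(0)\|\le2\sqrt{dE_0}\,\Delta$$
in absolute value. □

In the other direction, lowering the gain by a power of $\log m$ makes neurons available in any prescribed sparse direction.

**Lemma 6.** *Fix $k\in[d]$, a $k$-sparse unit vector $e$, a sign $\iota\in\{\pm1\}$, and an integer $N\ge1$. Let $G=1/(T_k(\log m)^N)$. Then w.h.p. there are a neuron $j$ and a number $\varrho\ge m^{-\nu}$ such that $\|\gamma_j\|_\infty\le2G$, its gains on the support of $e$ are at least $G$, and*
$$\big\|v_j(0)/\varrho-(2\iota,\theta^\circ)\big\|\le\frac1{\log m},\qquad\text{where }\theta^\circ=\frac{e/\gamma_j}{\|e/\gamma_j\|}.$$

*Proof.* Let $S$ be a set of size $k$ that contains the support of $e$. Put $I=[0,(\log2)/(2s)]$ and
$$H=\frac{\log G}{s}=\sqrt{2(1+1/k)\log m}-\frac Ns\log\log m.$$
With $X_{jl}$ as in the proof of Lemma 4, consider the event that
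$$X_{j0}\in\tfrac{kH}{k+1}+I,\qquad X_{jl}\in\tfrac H{k+1}+I\ \text{ for }l\in S,\qquad X_{jl}\in I\ \text{ for }l\in[d]\setminus S.$$
For large $m$, it implies the required bounds on the gains, and that $\chi_{jl}\in[1,2G]$ for $0\le l\le d$. Its probability is at least
$$\exp\Big(-\frac{kH^2}{2(k+1)}-O(H)\Big)=\frac1m\exp\Big(\Omega\big(\sqrt{\log m}\,\log\log m\big)\Big).$$

Let $\varrho=m^{-\nu/2}/(2G)$, which is at least $m^{-\nu}$ for large $m$. Conditionally on any $\chi$ in this event, the components of $v_j(0)/\varrho$ are independent centered Gaussians with standard deviations in $[1,2G]$. Their joint density on the ball of radius 3 around the origin is $\Omega(G^{-d-1})$. The requirement on $v_j(0)$ therefore has conditional probability
$$\Omega\big((G\log m)^{-d-1}\big)=e^{-O(\sqrt{\log m})}.$$
So $m$ times the probability that a given neuron qualifies tends to infinity. The neurons are independent, and the lemma follows. □

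We now come to the key step. The inequality $\Delta^2\le t\mathcal L(0)$ and its analogues on subintervals would allow fast neurons to carry the predictor far along a nearly flat valley. The following lemma excludes this for the example weights. It was suggested by the phenomenon that products of projections onto finitely many subspaces can move a point only as far as the loss of norm permits (Kirchheim, Kopecká, and Müller, 2009).

We use a theorem of Rockafellar (1969). An *elementary vector* of a subspace $U\subseteq\mathbb R^d$ is a nonzero vector of $U$ with inclusion-minimal support. Up to scaling there are finitely many. Every $u\in U$ is a finite sum $\sum_pc^{(p)}$ of elementary vectors without cancellation, meaning that $\sum_p|c^{(p)}_l|=|u_l|$ for all $l$.

**Lemma 7.** *For every $\omega>0$ there is $\eta>0$, depending only on $\omega$, the dataset, $\sigma$, and $\ell$, with the following property. For any width, any positive $\chi$, and any trajectory with $g(0)=h(0)=\mathbf 0$ and $\mathcal L(0)\le2n$, if $t_1\le t_2$ and*
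$$\mathcal L(t_1)-\mathcal L(t_2)+(t_2-t_1)E\le\eta,$$
*then $\|\lambda(t)-\lambda(t_1)\|_1\le\omega$ for all $t\in[t_1,t_2]$.*

*Proof.* Fix $\mu\in\Lambda$. There is a neighborhood $O_\mu$ of $\mu$ in $\Lambda$, of $\|\cdot\|_1$-diameter at most $\omega$, such that
$$|\langle\mu,Mc\rangle|\le2|\langle\lambda,Mc\rangle|$$
for all $\lambda\in O_\mu$, all pairs $(U,M)$ determined by patterns, and all elementary vectors $c$ of $U$. Indeed, up to scaling there are finitely many such conditions. Each is trivial if its left side is zero, and otherwise holds near $\mu$ by continuity.

Consider a time at which eqs. (4) and (5) hold and $\lambda\in O_\mu$. For every $u\in U_j$, Rockafellar's decomposition gives
$$|\langle\mu,M_ju\rangle|\le2\sum_p|\langle r_j,c^{(p)}\rangle|\le2\sum_l|r_{jl}|\,|u_l|. \tag{9}$$
By eq. (5), $q'=\sum_jM_j(a_ju_j'+a_j'u_j)$. By eq. (4),
$$a_ju_j'=b_j^2\gamma_j^2r_j\qquad\text{and}\qquad a_j'u_j=\langle\gamma_jr_j,z_j\rangle\,\gamma_jz_j.$$
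Hence
$$\begin{aligned}|\langle\mu,q'\rangle|&\le2\sum_j\big(b_j^2+\|z_j\|^2\big)\|\gamma_jr_j\|^2&&\text{by eq. (9) and Cauchy-Schwarz}\\&\le2\sum_j\big(2b_j^2+\|z_j(0)\|^2\big)\|\gamma_jr_j\|^2&&\text{since }\|z_j\|^2-b_j^2\text{ is constant}\\&\le4\|v'\|^2+8n^2dE&&\text{by eq. (4) and }\|r_j\|\le2n\sqrt d.\end{aligned}$$
By eq. (6) and Proposition 1.(i), at almost all times with $\lambda\in O_\mu$ we obtain
$$\frac{\mathrm d}{\mathrm dt}D_\mu(\lambda)\le8n^2d\,(-\mathcal L'+E). \tag{10}$$

Choose $\eta_\mu>0$ such that $\{D_\mu\le2\eta_\mu\}\subseteq O_\mu$. The open sets $\{D_\mu<\eta_\mu\}$ cover the compact box $\Lambda$. Take a finite subcover, and let $\eta$ be the least $\eta_\mu/(8n^2d)$ over its members.

Some member contains $\lambda(t_1)$. By eq. (10) and the hypothesis, its divergence $D_\mu(\lambda(t))$ cannot reach $2\eta_\mu$ during $[t_1,t_2]$. So $\lambda(t)$ stays in $O_\mu$. □

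Next we check that a suboptimal predictor always leaves some sparse neuron with a useful correlation. Let $W_k\subseteq\mathbb R^n$ be the span of the vectors $\varphi(u)$ with $k$-sparse $u$. Fix a finite set $\mathcal E_k$ of $k$-sparse unit vectors whose images under $\varphi$ span $W_k$.

**Lemma 8.** *For all $k\in[d]$ and $\xi>0$ there is $\zeta>0$ such that the following holds. If $q\in\mathbb R^n$ satisfies $\operatorname{dist}(q,W_k)\le\zeta$ and $\mathcal L_k^*+\xi\le\sum_i\ell(q_i)\le2n$, then its example weights satisfy $|\langle\lambda,\varphi(e)\rangle|\ge\zeta$ for some $e\in\mathcal E_k$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\zeta\to0$. Along a subsequence, $\lambda$ converges to some $\mu\in\Lambda$, which is orthogonal to $W_k$. Then $D_\mu(\lambda)\to0$ and $\langle\mu,q\rangle\to0$, so eq. (6) gives $\sum_i\ell(q_i)\to\ell^\circ(\mu)$. However, every $\bar q\in W_k$ has
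$$\sum_i\ell(\bar q_i)=\sum_i\big(\ell(\bar q_i)+\mu_i\bar q_i\big)\ge\ell^\circ(\mu).$$
Thus $\ell^\circ(\mu)\le\mathcal L_k^*$, a contradiction. □

Exponential growth of a well-correlated neuron is the escape mechanism of Chizat and Bach (2018). We need a version for non-smooth activations that tolerates a fixed perturbation of the example weights for an arbitrarily long time.

**Lemma 9.** *Let $G,\zeta>0$, $\iota\in\{\pm1\}$, and $\mu\in\Lambda$. Suppose $\|\lambda(t)-\mu\|_1\le\zeta/(8\sqrt{3^nd})$ on $[t_1,t_2]$. Suppose also that neuron $j$ has $\|\gamma_j\|_\infty\le2G$, and that at time $t_1$*
$$\iota b_j\ge\|z_j\|>0\qquad\text{and}\qquad\iota\big\langle\mu,\varphi(\gamma_jz_j/\|z_j\|)\big\rangle\ge\tfrac34G\zeta.$$
*Then $\|z_j(t_2)\|\ge\|z_j(t_1)\|\exp\big(G\zeta(t_2-t_1)/4\big)$.*

*Proof.* We drop the index $j$, and put $\theta=z/\|z\|$ and $F=\iota\langle\mu,\varphi(\gamma\theta)\rangle$. We work on the maximal subinterval starting at $t_1$ on which $z\ne\mathbf 0$ and $F>0$. There $\iota b\ge\|z\|$, because $b^2-\|z\|^2$ is a nonnegative constant.

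For the current pair $(U,M)$, let $V=\{\bar z:\gamma\bar z\in U\}$. Let $\pi(\mu)\in V$ represent the linear functional $\bar z\mapsto\iota\langle\mu,M(\gamma\bar z)\rangle$ on $V$, and define $\pi(\lambda)$ likewise. Then
$$\|\pi(\lambda)-\pi(\mu)\|\le2G\sqrt d\,\|\lambda-\mu\|_1\le\vartheta:=\frac{G\zeta}{4\sqrt{3^n}}.$$
For almost all $t$, eqs. (4) and (5) give $\gamma r=z'/b\in V$, and hence $\pi(\lambda)=\iota\gamma r$. Writing $\perp$ for the component orthogonal to $\theta$, we obtain
$$z'=|b|\,\pi(\lambda),\qquad F=\langle\pi(\mu),\theta\rangle,\qquad F'=\frac{|b|}{\|z\|}\big\langle\pi(\mu)^\perp,\pi(\lambda)^\perp\big\rangle.$$
So $F'\ge0$ whenever $\|\pi(\mu)^\perp\|^2=\|\pi(\mu)\|^2-F^2$ is at least $\vartheta^2$.

The vector $\pi(\mu)$ depends on time only through the pattern. Consequently, $F^2$ can have a negative derivative only while it lies in a fixed union $Z$ of at most $3^n$ closed intervals of length $\vartheta^2$. The Lebesgue measure of $[0,F^2]\setminus Z$ is therefore nondecreasing in time, and
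$$F(t)^2\ge F(t_1)^2-3^n\vartheta^2\ge\tfrac12(G\zeta)^2.$$
In particular $F\ge G\zeta/2$, and
$$(\log\|z\|)'=\frac{|b|}{\|z\|}\langle\pi(\lambda),\theta\rangle\ge F-\vartheta\ge G\zeta/4.$$
These bounds show that the subinterval is all of $[t_1,t_2]$, and integrating the last one proves the lemma. □

Combining the last four lemmas, we find that the flow solves the order-$k$ problem shortly after time $T_k$.

**Lemma 10.** *For all $k\in[d]$ and $\xi>0$ there is an integer $R$ such that w.h.p. every trajectory satisfies $\mathcal L\big((\log m)^{3R}\,T_k\big)<\mathcal L_k^*+\xi$.*

*Proof.* Take $\zeta$ from Lemma 8, and then $\eta$ from Lemma 7 for $\omega=\zeta/(8\sqrt{3^nd})$. Put
$$R=\lceil4n/\eta\rceil,\qquad t_p=(\log m)^{3p}\,T_k,\qquad G_p=\frac1{t_p\log m}.$$
W.h.p. the conclusion of Lemma 6 holds for all the finitely many triples $(e,\iota,G_p)$ with $e\in\mathcal E_k$, $\iota\in\{\pm1\}$, and $0\le p<R$. This event does not depend on the trajectory.

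Suppose that $m$ is large and that some trajectory has $\mathcal L(t_R)\ge\mathcal L_k^*+\xi$. Since $\mathcal L(0)\le2n$, there is $p<R$ with $\mathcal L(t_p)-\mathcal L(t_{p+1})\le\eta/2$. Since $t_R\to0$, we also have $t_{p+1}E\le\eta/2$. By Lemma 7, the example weights stay within $\omega$ of $\mu=\lambda(t_p)$ throughout $[t_p,t_{p+1}]$.

By eqs. (3) and (8), and because $t_R/T_{k+1}\to0$, we have $\operatorname{dist}(q(t_p),W_k)=o(1)$. Lemma 8 provides $e\in\mathcal E_k$ and a sign $\iota$ with $\iota\langle\mu,\varphi(e)\rangle\ge\zeta$. Let $j$ be the neuron supplied by Lemma 6 for $(e,\iota,G_p)$. Since $\gamma_j\theta^\circ=e/\|e/\gamma_j\|$ and $\|e/\gamma_j\|\le1/G_p$, we have
$$\iota\langle\mu,\varphi(\gamma_j\theta^\circ)\rangle\ge G_p\zeta.$$

This neuron has hardly moved by time $t_p$. Indeed, eq. (4) gives $\|v_j'\|\le4n\sqrt d\,G_p\|v_j\|$, and $G_pt_p=1/\log m$. By Grönwall's inequality,
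$$v_j(t_p)/\varrho=(2\iota,\theta^\circ)+O(1/\log m).$$
The map $\theta\mapsto\langle\mu,\varphi(\gamma_j\theta)\rangle$ is $O(G_p)$-Lipschitz, so Lemma 9 applies on $[t_p,t_{p+1}]$. It gives
$$\|z_j(t_{p+1})\|\ge\tfrac12m^{-\nu}\exp\big(\zeta(\log m)^2/8\big),$$
which tends to infinity. But eq. (3) gives $\|v(t_{p+1})\|\le\sqrt{E_0}+\sqrt{2nt_R}=O(1)$, a contradiction. □

Our last lemma makes the outcome permanent. It adapts the monotone margin argument of Lyu and Li (2020) to the displacement from the initialization. The lower-order correction is in the spirit of the analysis of nearly homogeneous networks by Cai, Zhou, Wu, Mei, Lindsey, and Bartlett (2025). Let
$$Q(t)=\log\frac1{\mathcal L(t)}\qquad\text{and}\qquad A=\frac{3+\sqrt d\,(E_0+\sqrt{E_0})}2.$$

**Lemma 11.** *If $Q(T)\ge4A^2$ and $\Delta(T)<1$, then for all $t\ge T$ we have $\min_iq_i(t)\ge Q(t)/2$ and $\Delta(t)^2\le\Delta(T)^2\,Q(t)$.*

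*Proof.* The function $Q$ is nondecreasing, so $Q\ge4A^2\ge9$ from time $T$ onwards. For both losses, $\ell(q_i)\le e^{-Q}\le1$ implies $q_i\ge Q-1\ge Q/2$.

By eq. (4), $v'=\sum_i\lambda_i\psi_i$, where the $j$th block of $\psi_i$ is
$$y_i\big(\sigma(\langle\gamma_jz_j,x_i\rangle),\ b_j\varsigma_{ij}\gamma_jx_i\big).$$
This block has norm at most $\sqrt d\,\|\gamma_j\|_\infty\|v_j\|$. Hence
$$\langle\psi_i,v\rangle=2q_i\qquad\text{and}\qquad|\langle\psi_i,v(0)\rangle|\le\sqrt d\,\big(E_0+\sqrt{E_0}\,\Delta\big).$$
As long as $\Delta^2\le Q$, it follows that $\langle\psi_i,v-v(0)\rangle\ge2Q-(2A-1)\sqrt Q>0$. By eq. (1), $\|\lambda\|_1\ge\mathcal L\,(1-e^{-Q})$. Using $2Qe^{-Q}\le1$, we get
$$\Delta\Delta'=\langle v',v-v(0)\rangle\ge2\mathcal L\sqrt Q\,\big(\sqrt Q-A\big)>0.$$
Therefore
$$Q'=\frac{\|v'\|^2}{\mathcal L}\ge\frac{(\Delta')^2}{\mathcal L}\ge\frac{\Delta'}\Delta\cdot2\sqrt Q\,\big(\sqrt Q-A\big).$$
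This says that $\Delta/(\sqrt Q-A)$ is nonincreasing. Since $\sqrt{Q(T)}-A\ge1$, we obtain $\Delta(t)\le\Delta(T)\sqrt{Q(t)}$. Because $\Delta(T)<1$, the condition $\Delta^2\le Q$ never fails. □

*Proof of Theorem 2.* For part (i), we have $T_\tau/T_{k+1}\to0$, so eqs. (3) and (8) give $\operatorname{err}_k(w(T_\tau))=o(1)$. The numbers $q_i$ are bounded below because the loss is at most $2n$, and $\ell$ is Lipschitz on every half-line that is bounded below. Hence $\mathcal L(T_\tau)\ge\mathcal L_k^*-o(1)$. The upper bound follows from monotonicity of the loss, using Lemma 4.(iii) if $k=0$, and Lemma 10 for $\min\{k,d\}$ otherwise.

For part (ii), apply Lemma 10 with $k=\kappa$ and $\xi=e^{-4A^2}<\ell(0)$, and let $T=(\log m)^{3R}T_\kappa$. By eq. (3), $\Delta(T)^2\le2nT<1$ for large $m$. Lemma 11 gives
$$\Delta(t)^2\le2nT\,Q(t)\quad\text{and}\quad\min_iq_i(t)\ge Q(t)/2\ge1\qquad\text{for all }t\ge T. \tag{11}$$
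Substituting into eq. (8), we obtain
$$\frac{\operatorname{err}_\kappa(w(t))}{\min_iq_i(t)}=O\Big(m^{-1/(4d)}+\sqrt T+\frac T{T_{\kappa+1}}\Big)\le e^{-c\sqrt{\log m}}$$
for a suitable $c>0$ and all large $m$.

For part (iii), Proposition 1.(ii) gives convergence in direction to a KKT point $w^*$ of margin 1. The ratio just bounded is invariant under positive scaling of $w$ and continuous at $w^*$, so the bound on $\operatorname{err}_\kappa(w^*)$ follows. Since $Q(t)\to\infty$, eq. (11) gives
$$\|w^*/\chi\|^2=\lim_{t\to\infty}\frac{\|v(t)\|^2}{\min_iq_i(t)}\le4n(\log m)^{3R}\,T_\kappa.$$
Finally, let $w$ be feasible. By the definition of $\kappa$, the network $w^{[\kappa-1]}$ does not separate the data, so $\operatorname{err}_{\kappa-1}(w)\ge1$. Equation (7) then gives $\|w/\chi\|^2\ge T_\kappa/\sqrt d$. Thus $C=3R+1$ works for large $m$. □

## 4 Generalization

Selecting the smallest order is a form of model selection. It yields a guarantee in which neither the margin nor the width appears, and for which the algorithm need not know the order of the target.

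**Corollary 12.** *Let $\mathcal X\subseteq[-1,1]^d$, and suppose the restriction of $\mathcal F_k$ to $\mathcal X$ has finite dimension $D$. Consider any distribution on $\mathcal X\times\{\pm1\}$ for which some $f\in\mathcal F_k$ has $yf(x)>0$ almost surely. With probability at least $1-\xi$ over $n\ge2$ independent examples, the following holds under Assumptions 1 and 2. W.h.p. as $m\to\infty$, the limit direction of every trajectory has test error at most*
$$C_0\,\frac{D\log n+\log(1/\xi)}n,$$
*where $C_0$ is an absolute constant. For $k=1$ we have $D\le2d$, and for $\mathcal X=\{\pm1\}^d$ we have $D\le(d+1)^k$.*

*Proof.* The sets $B_f=\{(x,y):yf(x)<1/2\}$ with $f\in\mathcal F_k$ are negativity sets of functions in a vector space of dimension at most $D+1$. So they have VC dimension at most $D+1$. By the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989), with probability at least $1-\xi$, every $B_f$ that contains no training example has measure at most the stated bound.

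The sample almost surely has order $\kappa\le k$. By Theorem 2.(iii), w.h.p. some $f\in\mathcal F_k$ is uniformly within $1/4$ of $\Phi(w^*,\cdot)$. Since $w^*$ has margin 1, the set $B_f$ contains no training example. It does contain every example that $w^*$ misclassifies.

For the dimension bounds, $\mathcal F_1$ is spanned by the $2d$ functions $\sigma(\pm x_l)$. On the Boolean cube, every member of $\mathcal F_k$ is a multilinear polynomial of degree at most $k$. □

Call a randomized learner *orthogonally equivariant* if applying an orthogonal map to all training and test inputs leaves the distribution of its predictions unchanged. The flow with isotropic stability terms and Gaussian initialization is such a learner, at every width and for any equivariant rule that chooses a trajectory and a stopping time or limit. The next bound uses the symmetry method of Ng (2004) and of Li, Zhang, and Arora (2021), the latter of whom proved a quadratic lower bound for quadratic targets.

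**Proposition 13.** *Let $d\ge4$ and $K=\lfloor(d-1)/3\rfloor$. There is a finite family of finitely supported distributions on $[-1,1]^d\times\{\pm1\}$, each separated by a member of $\mathcal F_1$, with the following property. Every orthogonally equivariant learner that receives $n\le K^2/2$ examples has expected test error at least $1/4$ on one of them.*

*Proof.* Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For $a,b\in[K]$, put
$$x_{ab}=(e_a-\tfrac12\mathbf 1,\ e_b,\ \mathbf 0)\in\mathbb R^K\times\mathbb R^K\times\mathbb R^{d-2K}.$$
Given labels $y\in\{\pm1\}^{K\times K}$, put
$$u_0=(\mathbf 0,\ \tfrac12\mathbf 1,\ *)\qquad\text{and}\qquad u_a=\big(e_a,\ \tfrac14(y_{ab})_{b\in[K]},\ *\big).$$
Whatever the last blocks are,
$$\sum_{a'\in[K]}\max\{\langle u_{a'},x_{ab}\rangle,0\}-\max\{\langle u_0,x_{ab}\rangle,0\}=\tfrac14y_{ab}.$$
Since $d-2K\ge K+1$, we can choose the last blocks so that $u_0,\dots,u_K$ are orthogonal. It suffices to let their Gram matrix be a large multiple of the identity minus the Gram matrix of the other blocks.

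Let $O_y$ be an orthogonal map that sends these vectors to coordinate axes. Consider the uniform distribution on the $K^2$ examples $(O_yx_{ab}/\|x_{ab}\|,\,y_{ab})$. It is separated by a member of $\mathcal F_1$, because $\sigma(z)+\alpha\sigma(-z)=(1-\alpha^2)\max\{z,0\}$.

By equivariance, the learner's expected error is unchanged if we remove $O_y$. Now draw $y$ uniformly. The test point is absent from the sample with probability at least $1/2$, and its label is then independent of everything the learner has seen. So the error averaged over $y$ is at least $1/4$. □

The family and the supports are finite, so for given $d$ and $n$ one sufficiently large width makes Corollary 12 apply to all of these distributions. For the same network and initialization, any positive variance in the stability terms thus lowers the sample complexity on this family from $\Omega(d^2)$ to $O(d\log d)$, at any fixed error below $1/4$.

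## 5 Conclusion

On wide two-layer networks with small Gaussian initialization, log-normal stability terms change the nature of the implicit regularization of the AdaDelta flow. By Theorem 2, the flow minimizes the loss globally over one interaction order after another, and it stays at the first order that fits the data. This holds for every positive variance, so the limits of large width and of isotropy do not commute.

The main limitation is quantitative. The proof needs the gap $e^{\Theta(\sqrt{\log m})}$ between consecutive orders to exceed a power of $\log m$ whose exponent comes from compactness arguments. The resulting widths are far beyond practice. We report no experiments, and we do not claim that the effect is visible in those of Englert et al. (2024).

It remains open which function of minimal order the flow selects, and whether the polylogarithmic factor in Theorem 2.(iii) is necessary. Our proof also does not cover discrete time, larger initializations, or deeper networks. For depth, the obstacle is Lemma 7, which uses that the hidden neurons read fixed inputs.

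## References

Emmanuel Abbe, Samy Bengio, Aryo Lotfi, and Kevin Rizk. Generalization on the Unseen, Logic Reasoning and Degree Curriculum. In *ICML*, 2023.

Léonard Blier, Pierre Wolinski, and Yann Ollivier. Learning with Random Learning Rates. In *ECML PKDD*, 2019.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis Dimension. *J. ACM*, 36(4):929–965, 1989.

Etienne Boursier and Nicolas Flammarion. Early Alignment in Two-Layer Networks Training is a Two-Edged Sword. *J. Mach. Learn. Res.*, 26, 2025.

Etienne Boursier, Loucas Pillaud-Vivien, and Nicolas Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. In *NeurIPS*, 2022.

Yuhang Cai, Kangjie Zhou, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter L. Bartlett. Implicit Bias of Gradient Descent for Non-Homogeneous Deep Networks. In *ICML*, 2025.

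Lénaïc Chizat and Francis Bach. On the Global Convergence of Gradient Descent for Over-parameterized Models using Optimal Transport. In *NeurIPS*, 2018.

Lénaïc Chizat and Francis Bach. Implicit Bias of Gradient Descent for Wide Two-layer Neural Networks Trained with the Logistic Loss. In *COLT*, 2020.

Michael Collins, Robert E. Schapire, and Yoram Singer. Logistic Regression, AdaBoost and Bregman Distances. *Mach. Learn.*, 48:253–285, 2002.

Damek Davis, Dmitriy Drusvyatskiy, Sham M. Kakade, and Jason D. Lee. Stochastic Subgradient Method Converges on Tame Functions. *Found. Comput. Math.*, 20(1):119–154, 2020.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic Regularization in Learning Deep Homogeneous Models: Layers are Automatically Balanced. In *NeurIPS*, 2018.

Benjamin L. Edelman, Surbhi Goel, Sham M. Kakade, Eran Malach, and Cyril Zhang. Pareto Frontiers in Deep Feature Learning: Data, Compute, Width, and Luck. In *NeurIPS*, 2023.

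Matthias Englert, Ranko Lazić, and Avi Semler. Implicit Regularization of AdaDelta. *Trans. Mach. Learn. Res.*, 2024.

Eitan Gronich and Gal Vardi. The Implicit Bias of Adam and Muon on Smooth Homogeneous Neural Networks. In *ICML*, 2026.

Ziwei Ji and Matus Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

Bernd Kirchheim, Eva Kopecká, and Stefan Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350(2):859–871, 2009.

Zhiyuan Li, Yi Zhang, and Sanjeev Arora. Why Are Convolutional Nets More Sample-Efficient than Fully-Connected Nets? In *ICLR*, 2021.

Kaifeng Lyu and Jian Li. Gradient Descent Maximizes the Margin of Homogeneous Neural Networks. In *ICLR*, 2020.

Andrew Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *ICML*, 2004.

Scott Pesme and Nicolas Flammarion. Saddle-to-Saddle Dynamics in Diagonal Linear Networks. In *NeurIPS*, 2023.

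R. Tyrrell Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, pp. 104–127. University of North Carolina Press, 1969.

Sholom Schechtman and Nicolas Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. *CoRR*, abs/2502.05668, 2025.

Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The Implicit Bias of Gradient Descent on Separable Data. *J. Mach. Learn. Res.*, 19(70):1–57, 2018.

James Town, Etienne Boursier, Ben Lewis, Matthias Englert, and Ranko Lazić. Mildly Overparameterized ReLU Networks on Orthogonal Data: Incremental Learning and Implicit Bias. *CoRR*, abs/2605.27097, 2026.

Gal Vardi, Ohad Shamir, and Nathan Srebro. On Margin Maximization in Linear and ReLU Networks. In *NeurIPS*, 2022.

Bohan Wang, Qi Meng, Wei Chen, and Tie-Yan Liu. The Implicit Bias for Adaptive Optimization Algorithms on Homogeneous Neural Networks. In *ICML*, 2021.

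Matthew D. Zeiler. ADADELTA: An Adaptive Learning Rate Method. *CoRR*, abs/1212.5701, 2012.
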